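# A simpler stability proof for the minimum variance constrained estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Chowdhary and Mehta used the minimum variance duality to construct full information and moving horizon estimators for linear systems with a convex constraint on the estimate. Their main result is that both estimators are stable observers. This paper gives a new proof. For the moving horizon estimator, one matrix induction yields stability and an exponential rate. For the full information estimator with positive definite process noise covariance, one summation yields convergence, with no further condition on the covariances. The original theorem also allows a singular covariance. An example shows that the original argument fails there, and a separate proof is supplied for that case.

## 1. Introduction

State estimates often have to respect known constraints, such as the nonnegativity of a concentration. A common way to enforce them is to compute the estimate by constrained optimization. A full information estimator uses the entire measurement record, and a moving horizon estimator uses a recent window. For the minimum energy formulation, observer stability was established by Rao, Rawlings and Lee [2].

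Mishra, Chowdhary and Mehta [1] instead optimize the weights given to the measurements. This leads to a constrained full information estimator (CFIE) and a constrained moving horizon estimator (CMHE). Their stability results are Theorems 1 and 2 of [1]. The CFIE proof uses two monotonicity lemmas, one for each of two alternative hypotheses. The CMHE proof unrolls the covariance recursion into a sum of matrix products. I know of no other proof of these theorems. Related recent work treats the unconstrained Kalman filter without stabilizability by optimization arguments [3], and the stability of hidden Markov filters by duality [4].

Several ideas used below come from earlier work.

- The cost bound from a control that reaches zero in finite time is from [1]. So is the comparison of horizons by truncating or extending an optimizer.
- The CMHE induction is an inverse-free form of the Lyapunov function of Deyst and Price [5].
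- Using a bounded sum of stage costs to find small states is standard in predictive control, see [6].
- Appendix B uses limit trajectories in the manner of LaSalle (compare [4]), the image representation of a controllable system [7], noncausal inversion [8], and Banach limits.

The contributions are as follows.

- The CMHE theorem follows from one induction, which also gives a rate and does not need $R\succ0$.
- For $Q\succ0$, the CFIE theorem follows from one summation. Neither monotonicity nor the two alternative hypotheses are needed.
- For singular $Q$, the proof in [1] rests on a false intermediate assertion (Example 1). The theorem is nevertheless true. Its proof in this case is the only long argument in the paper, and it replaces a step that was not established before.

Sections 2 and 3 recall the problem and the estimators. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. The short proofs are in Appendix A and the singular case is in Appendix B.

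The Euclidean and Frobenius norms are written $|\cdot|$. For $W\succeq0$, put $\langle M,M'\rangle_W=\operatorname{tr}(M^\top WM')$ and $|M|_W^2=\langle M,M\rangle_W$. Also $a_+=\max(a,0)$.

## 2. Problem statement

Observer stability concerns the noise-free system
$$x_{t+1}=Ax_t,\qquad y_t=Cx_t,\qquad x_t\in\mathcal X, \tag{1}$$
where $A\ne0$, $y_t\in\mathbb R^q$, and $\mathcal X\subseteq\mathbb R^d$ is convex. The estimators are designed with process and measurement noise covariances $Q,R\succeq0$, a prior mean $\hat x_0^-\in\mathcal X$, and a prior covariance $\Sigma$ (denoted $\Sigma_0^-$ in [1]). Write $e=\hat x_0^--x_0$.

**Assumption 1.** $A\mathcal X\subseteq\mathcal X$, $\Sigma\succ0$, and $(A,C)$ is observable, with observability index $n$.

Thus $n$ steps of the recursion $z\mapsto A^\top z+C^\top\alpha$ can join any two states, with inputs that depend linearly on those states.

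## 3. Minimum variance estimators

### 3.1 Dual process

A *dual path* of horizon $t$ is a sequence $u=(z_k,\alpha_k)_{k=0}^t$, with $z_k\in\mathbb R^{d\times d}$ and $\alpha_k\in\mathbb R^{q\times d}$, such that $z_0=I+C^\top\alpha_0$ and
$$z_k=A^\top z_{k-1}+C^\top\alpha_k \tag{2}$$
for $k\ge1$. Set
$$S_t(u)=\sum_{k<t}z_k^\top Qz_k+\sum_{k\le t}\alpha_k^\top R\alpha_k,\qquad \|u\|_t^2=|z_t|_\Sigma^2+\operatorname{tr}S_t(u).$$
Since $z_k^\top=A^k+\sum_{i\le k}\alpha_i^\top CA^{k-i}$, measurements from (1) satisfy
$$z_k^\top\hat x_0^--\sum_{i=0}^k\alpha_i^\top y_{k-i}=x_k+z_k^\top e. \tag{3}$$

### 3.2 Constrained estimators

At time $t$, the **CFIE** minimizes $\|u\|_t^2$ subject to the left side of (3) lying in $\mathcal X$ for $\min(n,t)\le k\le t$. Its estimate $\hat x_t^{\rm cf}$ is the value of that expression at $k=t$. Denote the minimizer by $u^t$, its states by $z_{k|t}$, and the minimum by $s_t$. With $Z_t=z_{t|t}$, equation (3) gives
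$$\hat x_t^{\rm cf}-x_t=Z_t^\top e .$$

The **CMHE** with horizon $N$ produces an estimate $\hat x_t^{\rm cm}$ and a matrix $P_t$. For $t\le N$ it solves the CFIE problem, with or without the constraints at $k<t$, and sets $P_t=z_t^\top\Sigma z_t+S_t(u)$. For $t>N$ it minimizes the trace of
$$P_t=z_N^\top\big(AP_{t-N-1}A^\top+Q\big)z_N+S_N(u) \tag{4}$$
over dual paths of horizon $N$, subject to
$$\hat x_t^{\rm cm}=z_N^\top A\hat x^{\rm cm}_{t-N-1}-\sum_{i=0}^N\alpha_i^\top y_{t-i}\in\mathcal X .$$
Applying (3) to the window gives
$$\hat x_t^{\rm cm}-x_t=z_N^\top A\,(\hat x^{\rm cm}_{t-N-1}-x_{t-N-1}). \tag{5}$$

As in [1], the minima are taken to be attained. Any choice of minimizer is allowed.

## 4. Main results

**Definition 1** ([1, 2]). An estimator is a *stable observer* for (1) if for each $\varepsilon>0$ there are $\delta>0$ and $T$ such that $\hat x_0^-\in\mathcal X$ and $|e|\le\delta$ imply $|\hat x_t-x_t|\le\varepsilon$ for all $t\ge T$. It is *asymptotically stable* if also $\hat x_t-x_t\to0$.

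The CFIE theorem in [1] assumes one of two conditions.

**(C1)** $Q\succeq\Sigma$.

**(C2)** For each $t>n$ there is a matrix $K_t$ such that appending the input $K_tZ_{t-1}$ to $u^{t-1}$ meets the constraint at $k=t$, and
$$(A^\top+C^\top K_t)^\top\Sigma\,(A^\top+C^\top K_t)+K_t^\top RK_t+Q\preceq\Sigma .$$

Below, $s>0$ is the constant from Lemma 1 in Appendix A. It depends only on $A,C,Q,R,\Sigma$.

**Theorem 1.** Under Assumption 1,
$$|\hat x_t^{\rm cf}-x_t|^2\le s\,e^\top\Sigma^{-1}e\qquad(t\ge0).$$
If $Q\succ0$ or (C2) holds, the CFIE is an asymptotically stable observer for (1).

**Theorem 2.** Let Assumption 1 hold, let $N\ge n$, and put $\sigma=s|A|^2/(s|A|^2+\lambda_{\min}(Q))\le1$. Then
$$|\hat x_t^{\rm cm}-x_t|^2\le s\,\sigma^{\lfloor t/(N+1)\rfloor}\,e^\top\Sigma^{-1}e\qquad(t\ge0).$$
Hence the CMHE is a stable observer for (1). If $Q\succ0$, it is asymptotically stable and the error decays exponentially.

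**Remark 1.** Condition (C1) implies $Q\succ0$, so these statements contain Theorems 1 and 2 of [1]. Theorem 3 of [1] concerns noisy data and is not considered here.

## 5. Examples

Both examples use
$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad Q=0,\quad R=1,\quad x_0=0,\quad \hat x_0^-=\begin{bmatrix}0\\1\end{bmatrix}.$$
Here $n=2$. The two columns of the dual problem decouple, and the second is optimal with zero input. If $a_k$ is the first entry of $\alpha_k$, the first column of $z_k$ is $(1+a_0+\dots+a_k,\ a_k)^\top$. The first entry of (3) equals $a_k$.

**Example 1.** The proof in [1] asserts that, under (C2), convergence of $s_t$ forces $Z_t\to0$. Take $\Sigma=I$ and let $\mathcal X$ be the set of vectors with first entry zero. Then (C2) holds with $K_t=0$, for all initial data in $\mathcal X$.

The constraints force $a_k=0$ for $k\ge2$. The remaining cost $(1+a_0+a_1)^2+a_0^2+a_1^2$ is least at $a_0=a_1=-1/3$. So $Z_t=\operatorname{diag}(1/3,0)$ for all $t\ge2$. The assertion is therefore false, although $Z_t^\top e=0$.

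**Example 2.** When $Q$ is singular, (C2) cannot simply be dropped. Let $\mathcal X$ be the set of vectors with nonnegative first entry, and take $\Sigma=\begin{bmatrix}1&-2\\-2&5\end{bmatrix}$. For $t\ge2$ the problem is to minimize
$$\sum_{k<t}a_k^2+2a_t^2+(1+a_0+\dots+a_{t-1}-a_t)^2$$
subject to $a_2,\dots,a_t\ge0$. The solution has $a_0=a_1=-2/7$, $a_t=1/7$, and all other inputs zero. The estimation error is $(1/7,0)^\top$ at every $t\ge2$.

## 6. Conclusions and directions for future research

Stability of both estimators, and their convergence for $Q\succ0$, follow directly from a uniform bound on the dual cost. For singular $Q$, the CFIE error still converges under (C2), even though the terminal dual state need not tend to zero. It would be useful to replace (C2) by a condition on the model alone, and to find convergence rates for the CFIE.

## Appendix A. Proofs of Section 4

**Lemma 1.** There is $s>0$, depending only on $A,C,Q,R,\Sigma$, such that $s_t\le s$ for all $t$. If $N\ge n$, then also $\operatorname{tr}P_t\le s$ for all $t$.

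*Proof.* Take $\alpha_0=0$, choose $\alpha_1,\dots,\alpha_n$ so that $z_n=0$, and use zero inputs afterwards. At every horizon at least $n$, this path returns the true state by (3) and (5), so it is feasible. Its cost depends on neither the horizon nor the terminal weight. For $t<n$, zero inputs give the feasible estimate $A^t\hat x_0^-$. Let $s$ be the largest of these $n+1$ costs. ∎

Put $\nu=e^\top\Sigma^{-1}e$. The Cauchy–Schwarz inequality gives $ee^\top\preceq\nu\Sigma$.

**Proof of Theorem 1.** The bound is $|Z_t^\top e|^2\le\nu|Z_t|_\Sigma^2\le\nu s$.

Suppose $Q\succ0$, and choose $\kappa$ with $\Sigma\preceq\kappa Q$. Let $g_t=s_t-|Z_t|_\Sigma^2$ be the running cost of $u^t$. For $n\le m<t$, the truncation of $u^t$ is feasible at horizon $m$, so $s_m\le g_t+|z_{m|t}|_\Sigma^2$. Summing over $m$,
$$\sum_{m=n}^{t-1}(s_m-g_t)_+\le\kappa\sum_{m<t}|z_{m|t}|_Q^2\le\kappa s .$$
Let $t\to\infty$ along a subsequence on which $g_t$ tends to $g=\liminf g_t$. This gives $\sum_{m\ge n}(s_m-g)_+\le\kappa s$, so $\limsup s_m\le g$. Therefore $|Z_t|_\Sigma^2=s_t-g_t\to0$.

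Convergence under (C2), which remains to be shown only for singular $Q$, is proved in Appendix B. ∎

**Proof of Theorem 2.** By Lemma 1, $AP_tA^\top\preceq s|A|^2I$. The choice of $\sigma$ then gives $(1-\sigma)AP_tA^\top\preceq\sigma Q$, that is,
$$AP_tA^\top\preceq\sigma\,(AP_tA^\top+Q). \tag{6}$$
Write $e_t=\hat x_t^{\rm cm}-x_t$. We claim that
$$e_te_t^\top\preceq\nu\,\sigma^{\lfloor t/(N+1)\rfloor}P_t .$$
For $t\le N$, this follows from $e_t=z_t^\top e$ and $z_t^\top\Sigma z_t\preceq P_t$. If it holds at $m=t-N-1$, then (5), (6) and (4) give
$$e_te_t^\top\preceq\nu\,\sigma^{\lfloor m/(N+1)\rfloor}\,z_N^\top AP_mA^\top z_N\preceq\nu\,\sigma^{\lfloor t/(N+1)\rfloor}P_t .$$
Take traces and use Lemma 1. ∎

## Appendix B. Proof of Theorem 1 for singular $Q$

Assume (C2) and $e\ne0$. We extract a limit of the terminal states $Z_t$. We then show that shrinking its estimation error cannot lower its cost, and deduce that this error is zero.

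A *motion* is a solution $w=(z_k,\alpha_k)_{k\in\mathbb Z}$ of (2). Its *output* is the sequence of rows $\eta_k=e^\top z_k$. Put
$$\gamma_k(w)=(Q^{1/2}z_{k-1},\,R^{1/2}\alpha_k),\qquad \|w\|_T^2=|z_T|_\Sigma^2+\sum_{k\le T}|\gamma_k(w)|^2,$$
and let $\langle\cdot,\cdot\rangle_T$ be the associated bilinear form. For a dual path extended by zero to negative times, $\|\cdot\|_T^2$ is its cost.

Let $D$ be the delay, $(D\xi)_k=\xi_{k-1}$. By observability, $[\,I-\zeta A^\top,\ -C^\top]$ has rank $d$ for every complex $\zeta$. The Smith normal form gives a real polynomial matrix $U$, with polynomial inverse, such that $[\,I-\zeta A^\top,\ -C^\top]\,U=[\,I,\ 0\,]$. Let $F$ consist of the last $q$ columns of $U$. Euclid's algorithm on these columns arranges that $[\,e^\top,\ 0\,]F=[\,b,0,\dots,0\,]$ for a polynomial $b$. The motions and their outputs are then exactly
$$w=F(D)\xi,\qquad \eta=b(D)\xi^1, \tag{7}$$
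where $\xi^1$ is the first row of $\xi$. If $w$ is bounded, so is $\xi$. Also $b\neq0$, since every state can be reached.

**Lemma 2.** The costs $s_t$, $t\ge n$, are nonincreasing, with limit $s_\infty$. Every sequence of times tending to infinity has a subsequence $t_i$ for which there is a bounded motion $w$ with $Z_{t_i+k}\to z_k$ and
$$|z_{k-1}|_\Sigma^2=|z_k|_\Sigma^2+|\gamma_k(w)|^2\qquad(k\in\mathbb Z). \tag{8}$$

*Proof.* Let $v^t$ be $u^{t-1}$ with the input $a_t=K_tZ_{t-1}$ appended. By (C2), it is feasible and $s_t\le\|v^t\|_t^2\le s_{t-1}$. In particular,
$$\|v^t\|_t^2-s_{t-1}=|A^\top Z_{t-1}+C^\top a_t|_\Sigma^2+|Z_{t-1}|_Q^2+|a_t|_R^2-|Z_{t-1}|_\Sigma^2\to0 .$$
The midpoint of $u^t$ and $v^t$ is feasible, so the parallelogram law gives $\|u^t-v^t\|_t^2\le2(s_{t-1}-s_t)\to0$. Hence $Z_t-A^\top Z_{t-1}-C^\top a_t\to0$.

By Lemma 1, the sequences $Z_t$, $C^\top a_t$ and $R^{1/2}a_t$ are bounded. Discard the components of the columns of $a_t$ in $\ker C^\top\cap\ker R$. This changes no state or cost and makes $a_t$ bounded. Now take a diagonal subsequence along which $(Z_{t_i+k},a_{t_i+k})$ converges for every $k$. ∎

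Fix such a $w$, with output $\eta$. It suffices to prove that $\eta=0$, since then every subsequential limit of $Z_t^\top e$ is zero.

**Lemma 3.** Let $T\in\mathbb Z$ and $0<r<1$. If a motion $\delta$ has output $r^{-k}\eta_k$ and $\delta_k=O(r^{-k})$ as $k\to-\infty$, then $\langle w,\delta\rangle_T\le0$.

*Proof.* Choose $\rho\in(r,1)$ so that $b$ has no zero on $|\zeta|=\rho$. The Laurent coefficients of $1/b$ on this circle are $O(\rho^{-k})$. Convolve them with a finitely supported sequence of rows $\varphi$, use the result as $\xi^1$ in (7), and set the other rows to zero. This gives a motion $h$ with output $\varphi$ and
$$|h_k|\le\mathrm{const}\cdot\rho^{-k}\sum_j\rho^j|\varphi_j|. \tag{9}$$

Fix $0<\varepsilon\le r^T$ and an integer $L>|T|$. Relabel time so that $t_i$ becomes $0$. Let $p$ be the dual path that follows $u^{t_i-L}$ up to time $-L$, and then uses the inputs of $w$ up to time $T$. As $i\to\infty$, its states on $[-L,T]$ tend to those of $w$. By (8), $\|p\|_T^2\to s_\infty$.

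We will modify $p-\varepsilon\delta$ so that it has the following outputs:

- the output of $p$, for $-t_i\le k\le-L$;
- $(1-\varepsilon r^{-k})\,e^\top Z_{t_i+k}$, for $-L<k\le T$.

These outputs meet the constraints. The first do so because $u^{t_i-L}$ is feasible. The second correspond to points on the segment from the true state to the CFIE estimate.

Let $\varphi$ be the desired output minus that of $p-\varepsilon\delta$ on $[-t_i,T]$, and zero elsewhere. Then $\varphi_k=\varepsilon r^{-k}\eta_k$ for $-t_i\le k\le-L$, and $\varphi_k\to0$ as $i\to\infty$ for $k>-L$. Thus
$$\limsup_{i\to\infty}\sum_j\rho^j|\varphi_j|=O\big((r/\rho)^L\big). \tag{10}$$
With $h$ as in (9), $p-\varepsilon\delta+h$ has the desired outputs.

It remains to restore the initial condition. At the original times $0,\dots,n$, the perturbation $h-\varepsilon\delta$ is $O(\rho^{t_i})$. Replace it there by a solution of (2) of the same order whose state and input vanish at time $0$ and whose state at time $n$ is unchanged. No constraint is imposed before time $n$. The resulting dual path is therefore feasible, and its cost is at least $s_\infty$.

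Let $i\to\infty$ and then $L\to\infty$. By (9) and (10), the norms of $h$ and of the initial correction tend to zero. Moreover $\langle p,\delta\rangle_T\to\langle w,\delta\rangle_T$. Indeed, the terms with $k>-L$ converge as $i\to\infty$, and the others total $O(r^L)$ by Cauchy–Schwarz. Hence
$$s_\infty\le s_\infty-2\varepsilon\langle w,\delta\rangle_T+\varepsilon^2\|\delta\|_T^2 .$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

**Lemma 4.** $\eta=0$.

*Proof.* Identify a function on $|\zeta|=1$ with convolution by its Laurent coefficients, so that $\zeta$ acts as $D$. Norm it by the sum of the absolute values of these coefficients. Write $w=F(D)\xi$. For $r<1$ close to $1$, define
$$M_r=\frac{b(\zeta)}{b(r\zeta)},\qquad \delta=F(D)\big(r^{-k}(M_r\xi)_k\big)_{k\in\mathbb Z}.$$
Then $\delta_k=r^{-k}(F(rD)M_r\xi)_k$, and its output is $r^{-k}(b(rD)M_r\xi^1)_k=r^{-k}\eta_k$. Lemma 3 gives $\langle w,\delta\rangle_T\le0$ for every $T$. We now let $r\to1$.

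*The limit of $M_r$.* Factor $b=b_0\prod_{\lambda\in\Lambda}(1-\lambda\zeta)^{m_\lambda}$, where the $\lambda$ are distinct, $|\lambda|=1$, and $b_0$ has no zero on the unit circle. Then $b_0(\zeta)/b_0(r\zeta)\to1$ in norm. The function $E_\lambda=(1-r)/(1-r\lambda\zeta)$ has norm $1$, and
$$\frac{1-\lambda\zeta}{1-r\lambda\zeta}=\frac{1-E_\lambda}{r},\qquad E_\lambda E_\mu=(1-r)\frac{\lambda E_\lambda-\mu E_\mu}{\lambda-\mu}\to0\quad(\lambda\ne\mu).$$
Consequently $M_r$ is bounded, and in norm
$$M_r=1-\sum_{\lambda\in\Lambda}\ \sum_{j=0}^{m_\lambda-1}E_\lambda(1-E_\lambda)^j+o(1). \tag{11}$$
Put $\tau=\log(r/(1-r))$. Then $dE_\lambda/d\tau=-E_\lambda(1-E_\lambda)$. So each term of (11) with $j\ge1$ is the $\tau$-derivative of the bounded function $(1-E_\lambda)^j/j$.

For bounded continuous functions of $\tau$, let $\operatorname{Lim}$ be the limit of their averages over $[L,2L]$ along a fixed free ultrafilter on the positive integers $L$. It is linear and positive, extends the ordinary limit, and annihilates the derivatives just mentioned. For a bounded sequence $f$, define
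$$\mathfrak m(f)=\operatorname{Lim}\,(1-r)\sum_{j\ge0}r^jf_{-j}.$$
This mean is positive and $\mathfrak m(1)=1$. It is shift invariant because $(1-\zeta)E_1\to0$ in norm. Now (11) gives
$$\operatorname{Lim}\,(M_rz)_k=z_k-\bar z_k,\qquad \bar z_k=\sum_{\lambda\in\Lambda}\lambda^k\,\mathfrak m\big((\lambda^{-j}z_j)_j\big). \tag{12}$$
The sequence $\bar z$ has zero output. Indeed, (7) and shift invariance give $\mathfrak m(\lambda^{-j}\eta_j)=b(1/\lambda)\,\mathfrak m(\lambda^{-j}\xi^1_j)=0$.

*The limit of the inequality.* Write $\gamma=\gamma(w)$ and $c=\sup_k|z_k|_\Sigma^2$. By (8), $\gamma\in\ell^2(\mathbb Z)$ and $\|w\|_T^2=c$ for every $T$. Since $\xi$ and $M_r$ are bounded, uniformly in $k$,
$$\delta_k=r^{-k}\big[(M_rw)_k+O(1-r)\big],\qquad \gamma_k(\delta)=r^{-k}\big[(M_r\gamma)_k+O(1-r)\big].$$
On the unit circle, $M_r$ is bounded and tends to $1$ almost everywhere. Parseval's identity therefore gives $M_r\gamma\to\gamma$ in $\ell^2$. Also $(1-r)^2\sum_{k\le T}r^{-2k}\to0$. So $\gamma(\delta)\to\gamma$ in $\ell^2(\{k\le T\})$. Using (12) for the terminal term,
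$$0\ge\operatorname{Lim}\,\langle w,\delta\rangle_T=c-\langle z_T,\bar z_T\rangle_\Sigma .$$
As $|z_T|_\Sigma^2\le c$, it follows that
$$|z_T-\bar z_T|_\Sigma^2\le|\bar z_T|_\Sigma^2-c\qquad(T\in\mathbb Z). \tag{13}$$

By shift invariance, the sequences $\lambda^k$ are orthonormal for $\mathfrak m$. Bessel's inequality gives $\mathfrak m(|\bar z|_\Sigma^2)\le\mathfrak m(|z|_\Sigma^2)\le c$. The right side of (13) is thus a nonnegative trigonometric polynomial in $T$ with mean zero. Each of its coefficients is bounded in modulus by that mean, so it vanishes identically. Hence $z=\bar z$, and $\eta=0$. ∎

This completes the proof of Theorem 1.

## References

[1] P. K. Mishra, G. Chowdhary and P. G. Mehta, Minimum variance constrained estimator, *Automatica*, 2022. Statements and proofs are cited from the 2021 preprint, arXiv:2101.05941.

[2] C. V. Rao, J. B. Rawlings and J. H. Lee, Constrained linear state estimation: a moving horizon approach, *Automatica* 37 (2001), 1619–1628.

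[3] J. B. Rawlings, T. Quah and M. A. Müller, On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective, arXiv:2609.18925, 2026.

[4] P. G. Mehta, Duality theory for filter stability in hidden Markov models, arXiv:2610.15085, 2026.

[5] J. J. Deyst and C. F. Price, Conditions for asymptotic stability of the discrete minimum-variance linear estimator, *IEEE Trans. Automat. Control* 13 (1968), 702–705.

[6] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, Model predictive control: for want of a local control Lyapunov function, all is not lost, *IEEE Trans. Automat. Control* 50 (2005), 546–558.

[7] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*, Springer, 1998.

[8] S. Devasia, D. Chen and B. Paden, Nonlinear inversion-based output tracking, *IEEE Trans. Automat. Control* 41 (1996), 930–942.
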